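# ON THE GLOBALIZATION PROPERTY WITHOUT LINEARITY

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification*: 52A01, 49J52, 39B22, 91B03.

*Key words and phrases*: globalization property, $\Phi$-subgradients, characterization of convex sets, local incentive constraints.

Let $X$ be a topological space and let $\Phi$ be a non-empty class of continuous real functions on $X$, closed under adding constants. A function $f:X\to\mathbb R$ is *$\Phi$-convex* if it is the supremum of a subfamily of $\Phi$. It is *locally $\Phi$-convex* if it has such a representation in some neighbourhood of each point. We call $\phi\in\Phi$ a *local* (resp. *global*) *subgradient* of $f$ at $a$ if $f-\phi$ has a local (resp. global) minimum at $a$. A locally $\Phi$-convex function with a local subgradient at every point will be called *admissible*.

Following Rolewicz [13], [14], we say that $\Phi$ has

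- the *globalization property* if every admissible function has a global subgradient at every point;
- the *strong globalization property* if every local subgradient of an admissible function is itself global (the sense used in the proof of [14, Proposition 1]).

In [14], $X$ is a closed subset of a Banach space and $\Phi$ comes from the linear functionals. There the strong property is equivalent to convexity of $X$, and so is the globalization property if $X$ has interior points. The definitions, however, need no linear structure. It is natural to ask which classes satisfy them in general, and whether these classes are really different from the linear ones. We give two answers for compact Hausdorff spaces $X$.

First, if $\Phi$ is compact modulo constants, then the strong globalization property is equivalent to an explicit condition on pairs of points (Theorem 2). The same condition characterizes the compact type spaces on which local incentive constraints imply global ones, for mechanisms with transfers and finitely many alternatives (Theorem 4).

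Second, globalization forces linearity. Suppose that $X$ is not homeomorphic to a subset of the line and that $\Phi$ is *regular*. This is a topological condition on the increments $\phi(x)-\phi(y)$, stated before Lemma 5, which includes their unboundedness. *If both $\Phi$ and $-\Phi$ have the strong globalization property, then $X$ is a compact convex set and $\Phi$ consists, up to adding one fixed function, of affine functions* (Theorem 11). No linear or differentiable structure is assumed, and $X$ may have infinite dimension. The globalization property for $\Phi$ and $-\Phi$ gives the same conclusion under a substitute for non-empty interior (Theorem 13).

The closest earlier results assume much more structure. For classes generated by smooth non-degenerate cost functions, the passage from local to global subgradients is governed by the Ma–Trudinger–Wang tensor [9], [10], [15]. Smooth costs $c$ for which both $c$ and $-c$ satisfy the resulting condition are constructed in [12]. Local incentive constraints are known to suffice on convex type spaces [4], on some non-convex ones [11], and under the convex choice condition of [6]. For finite sets of strict preferences without transfers there is a characterization by paths [8], and the descent arguments in Theorems 2 and 4 are continuous relatives of it. Axiomatic characterizations of convex sets (see [5]) postulate segments and the Pasch axiom. We have to derive both.

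For $\phi\in\Phi$ and $a,b\in X$ put

$$
(1)\qquad
\begin{aligned}
S^-_\phi(a,b)&=\{x\in X: u(x)\le \max[u(a),u(b)]\ \text{ for all } u\in\Phi-\phi\},\\
S^+_\phi(a,b)&=\{x\in X: u(x)\ge \min[u(a),u(b)]\ \text{ for all } u\in\Phi-\phi\}.
\end{aligned}
$$

These sets are closed and contain $a$ and $b$. Passing to $-\Phi$ interchanges them. In the setting of [14] both equal $[a,b]\cap X$.

**LEMMA 1.** *Let $\Phi$ have the strong globalization property and let $\phi\in\Phi$.*

(a) *If $g$ has a global subgradient at every point and $\{g<\phi\}\ne\emptyset$, then $\{g\le\phi\}$ is connected and is the closure of $\{g<\phi\}$.*

(b) *If $X$ is compact Hausdorff, then every set $S^-_\phi(a,b)$ is connected.*

**Proof.** (a) The function $g$ is $\Phi$-convex, so $\{g\le\phi\}$ is closed. Suppose that this set is the union of disjoint non-empty closed sets $C_1,C_2$, where $C_2$ meets $\{g<\phi\}$. Imitating the construction in [14, Proposition 1], put

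$$
(2)\qquad f=\max[g,\phi]\ \text{ on } X\setminus C_2,\qquad f=g\ \text{ on } X\setminus C_1 .
$$

The two formulas agree on the overlap of these open sets, so $f$ is admissible. At a point of $C_1$ the function $\phi$ is a local subgradient of $f$ but not a global one, a contradiction. Similarly, at a point of $\{g\le\phi\}$ outside the closure of $\{g<\phi\}$, it would be a local but not a global subgradient of $g$.

(b) The set $S^-_\phi(a,b)$ is the intersection of the sets $\{g\le\phi+\varepsilon\}$, where $\varepsilon>0$ and $g$ is a maximum of finitely many members of $\Phi$ with $g\le\phi$ at $a$ and $b$. By (a) these sets form a downward directed family of continua. ■

We say that $\Phi$ is *compact modulo constants* if, for a fixed $x_0\in X$, the set $\{\phi\in\Phi:\phi(x_0)=0\}$ is compact in the uniform norm. Let $X$ be compact. Then a supremum of members of such a class which is finite at one point is finite and continuous everywhere, and it has a global subgradient at every point. In particular, all locally $\Phi$-convex functions are continuous and admissible.

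**THEOREM 2.** *Let $X$ be compact Hausdorff and let $\Phi$ be compact modulo constants. The following conditions are equivalent.*

(i) *$\Phi$ has the strong globalization property.*

(ii) *If $g$ is $\Phi$-convex, $\phi\in\Phi$ and $\{g<\phi\}\neq\emptyset$, then $\{g\le\phi\}$ is connected and is the closure of $\{g<\phi\}$.*

(iii) *For all $a,b\in X$, $\phi\in\Phi$ and $\varepsilon>0$, the set $S^-_\phi(a,b)$ is connected, and $a$ lies in the closure of $\{h<\phi\}$, where*

$$
h=\sup\{\psi\in\Phi:\psi(a)\le\phi(a),\ \psi(b)\le\phi(b)-\varepsilon\}.
$$

**Proof.** Lemma 1(a) shows that (i) implies (ii). If (ii) holds, then $S_\phi^-(a,b)$ is connected by the proof of Lemma 1(b), and the rest of (iii) follows on taking $g=h$.

Assume (iii). We first note that local subgradients of a $\Phi$-convex function $g$ are global. Indeed, if $g(a)=\phi(a)$ and $g(b)=\phi(b)-\varepsilon$ with $\varepsilon>0$, then $g\le h$. Hence $g<\phi$ at points arbitrarily close to $a$.

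Now let $f$ be admissible. Let $\Gamma$ be the set of pairs $(x,\psi)$ such that $\psi$ is a local subgradient of $f$ at $x$ and $\psi(x)=f(x)$. Cover $X$ by open sets $U$ on each of which $f$ coincides with a $\Phi$-convex function. By the preceding paragraph, for $x\in U$,

$$
(3)\qquad (x,\psi)\in\Gamma\iff \psi(x)=f(x)\ \text{ and }\ \psi\le f \text{ on } U .
$$

Thus $\Gamma$ is closed. Since $f$ is bounded, $\Gamma$ is compact.

Fix $b\in X$. Among the functions occurring in $\Gamma$ choose $\phi$ with the largest value at $b$. It suffices to prove that $\phi(b)=f(b)$.

The set $K=\{x:(x,\phi)\in\Gamma\}$ is compact and non-empty. If $y\in S^-_\phi(x,b)$, then $S^-_\phi(y,b)\subset S^-_\phi(x,b)$. For any chain of sets $S^-_\phi(x,b)$ with $x\in K$, compactness gives a point of $K$ common to all of them, and hence a lower bound for the chain. By Zorn's lemma there is a minimal set $S$ of this form. Then $S=S^-_\phi(x,b)$ for every $x\in K\cap S$.

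Take such an $x$, a set $U$ of the cover containing it, and a point $y\in S\cap U$. Choose $\psi$ with $(y,\psi)\in\Gamma$. By (3), $\psi(x)\le f(x)=\phi(x)$. By the choice of $\phi$, $\psi(b)\le\phi(b)$. Since $y\in S^-_\phi(x,b)$, we obtain

$$
f(y)=\psi(y)\le\phi(y)\le f(y).
$$

So $y\in K$ by (3). Thus $K\cap S$ is non-empty, closed and open in the connected set $S$. It follows that $b\in K$. ■

In contrast with the linear case, the space $X$ need not be contractible.

**EXAMPLE 3.** Let $X\subset\mathbb R^3$ be the boundary of the triangle with vertices $-e_1,-e_2,-e_3$, and let $\Phi$ consist of the functions $x_i+c$. By symmetry it is enough to check (ii) for $\phi=x_1$. In the coordinates $s=x_2-x_1$, $t=x_3-x_1$ the vertices are $(1,1)$, $(-1,0)$, $(0,-1)$. A non-empty set $\{g<\phi\}$ is the trace of a quadrant $\{s<s_0,\ t<t_0\}$ with $s_0,t_0\le+\infty$. Both coordinates strictly decrease along the two sides leaving $(1,1)$, and the third side is convex. This gives (ii). So a circle carries a class which separates points and has the strong globalization property.

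A *mechanism* is a map $x\mapsto\phi_x$ from $X$ to $\Phi$. In economic terms, $\phi_y(x)$ is the utility, net of payment, of an agent of type $x$ who reports $y$. Points $x,y$ are *compatible* if $\phi_y(x)\le\phi_x(x)$ and $\phi_x(y)\le\phi_y(y)$. The mechanism is *truthful* on a set if any two points of that set are compatible. As in [4], it is *locally truthful* if each point is compatible with all points of some neighbourhood of it.

**THEOREM 4.** *Let $X$ and $\Phi$ be as in Theorem 2. Conditions* (i)–(iii) *are equivalent to*

(iv) *every mechanism which is truthful on each member of some open cover of $X$ is truthful on $X$.*

*If $\Phi$ is finite modulo constants, they are also equivalent to*

(v) *every locally truthful mechanism is truthful on $X$.*

**Proof.** For a mechanism put $f(x)=\phi_x(x)$. Under the hypothesis of (iv), $f$ is admissible and $\phi_x$ is a local subgradient of $f$ at $x$. So (i) implies (iv). Clearly (v) implies (iv).

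Suppose that (ii) fails for some $g$ and $\phi$. If $\{g\le\phi\}$ is disconnected, take $C_1,C_2$ as in Lemma 1. Otherwise let $C_2$ be the closure of $\{g<\phi\}$, and let $C_1$ be a single point of $\{g\le\phi\}\setminus C_2$. Put $\phi_x=\phi$ for $x\in C_1$. For other $x$ let $\phi_x$ be a global subgradient of $g$ at $x$ with $\phi_x(x)=g(x)$. This mechanism is truthful on $X\setminus C_1$ and on $X\setminus C_2$, but not on $X$. So (iv) implies (ii).

It remains to deduce (v) from (ii) when $\Phi=\{\psi_j+c\}$ for finitely many $\psi_j$, distinct modulo constants. Take a locally truthful mechanism and discard the $\psi_j$ that it does not use. For $y$ near $x$,

$$
\phi_x(y)\le f(y)\le f(x)+\phi_y(y)-\phi_y(x),
$$

so $f$ is continuous and bounded. Hence $M=\sup_x\phi_x$ has the form $\max_j(\psi_j+c_j)$ with finite $c_j$. We must show that $M\le f$.

Suppose not. By (ii), two members of $\Phi$ which agree on a non-empty open set are equal. So there is $b$ with $M(b)>f(b)$ at which the maximum is attained by a single index $i$. Choose a function $\phi=\psi_i+c$ used by the mechanism and a number $\eta>0$ such that

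$$
\phi(b)>f(b),\qquad \phi(b)>\psi_j(b)+c_j+\eta\quad(j\ne i).
$$

The set $R=\{x:\phi_x=\phi\}$ is non-empty and does not contain $b$. For $j\neq i$ put

$$
w_j=\psi_j-\phi-(\psi_j-\phi)(b),\qquad v_j=\max[w_j,\eta].
$$

If $x\in R$ and $y\notin R$ are compatible, then $\phi_y-\phi$ is not constant. It therefore equals $w_j-\kappa$ for some $j\ne i$ and $\kappa>\eta$. Compatibility gives

$$
(4)\qquad w_j(y)\ge w_j(x)\quad\text{and}\quad w_j(y)>\eta\qquad\text{for some } j\ne i .
$$

Let $C(x)=\{y:w_j(y)<v_j(x)\text{ for all }j\ne i\}$. This set contains $b$, so by (ii) its closure contains $x$. By (4), $C(x)\cap R\ne\emptyset$ whenever $x\in R$. For $y\in C(x)$ we have $v_j(y)\le v_j(x)$, with strict inequality if $v_j(x)>\eta$.

Put $\sigma=\sum_{j\neq i} v_j$. Starting from $x_1\in R$, choose $x_{n+1}\in C(x_n)\cap R$ with

$$
\sigma(x_{n+1})<\inf\{\sigma(y):y\in C(x_n)\cap R\}+1/n .
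$$

Let $z$ be a cluster point of this sequence. Then $v_j(x_n)$ decreases to $v_j(z)$. If $w_j(z)>\eta$, then $w_j(z)<w_j(x_n)$ for all $n$. Since $z$ is compatible with some $x_n$, (4) shows that $z\in R$.

Take $z'\in C(z)\cap R$. As $C(z)\subset C(x_n)$ for all $n$, we have $\sigma(z')\ge\sigma(z)$. This is possible only if $z$ belongs to $D=\{y:w_j(y)\le\eta\text{ for all }j\ne i\}$.

The set $D$ contains $b$ and is connected by (ii). (If there is no $j\neq i$, then $D=X$, and we take $g=\phi-1$ in (ii).) By (4), no point of $D\setminus R$ is compatible with a point of $R$. So $D\cap R$ is non-empty, open and closed in $D$. Hence $b\in R$, a contradiction. ■

We now turn to the second question. For distinct $x,y\in X$ put

$$
\delta_{xy}(\psi)=\psi(x)-\psi(y),\qquad \psi\in\Phi .
$$

We call $\Phi$ *regular* if it carries a topology such that, for all distinct $x,y\in X$,

- $\delta_{xy}$ is continuous and has no local extremum on $\Phi$;
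- for every $r\in\mathbb R$, the set $\{\delta_{xy}>r\}$ is non-empty, path-connected and simply connected.

Then $\Phi$ is connected, each $\delta_{xy}$ maps $\Phi$ onto $\mathbb R$, the space $X$ is Hausdorff, and $-\Phi$ is regular too. A function $\psi-\chi$ with $\psi,\chi\in\Phi$ will be called a *difference*.

Every linear class which separates points is regular in the topology of pointwise convergence. But regularity does not presuppose linearity. Let $X$ have interior points in a Banach space $E$, and consider the functions $x\mapsto p(x)+\theta(x,p)+c$ with $p\in E^*$. Here $\theta$ is any continuous function satisfying

$$
|\theta(x,p)-\theta(y,p)-\theta(x,q)+\theta(y,q)|\le\tfrac12\|x-y\|\,\|p-q\| .
$$

As a function of $p$, the increment $\delta_{xy}$ is Lipschitz, and it increases at a uniform rate in the direction of a functional norming $x-y$. So the sets $\{\delta_{xy}>r\}$ are strict epigraphs of continuous functions, and this class is regular.

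We shall use a connectedness argument familiar from topological minimax theorems (compare [7]).

**LEMMA 5.** *Let $T$ be a connected space and let $a,b\in T$. Let $N_y$, $y\in T$, be non-empty connected open subsets of a topological space, with $N_y\subset N_a\cup N_b$. If $\{y:\psi\in N_y\}$ is open for each $\psi$, then $N_a\cap N_b\neq\emptyset$.*

**Proof.** Otherwise each $N_y$ meets exactly one of $N_a,N_b$. This divides $T$ into two disjoint non-empty open sets. ■

Call distinct points $a,b$ *joined* if, for every $\phi\in\Phi$, each of the sets (1) has a connected subset containing $a$ and $b$.

Subtracting a fixed member from all members of $\Phi$ affects none of our notions. So in Lemmas 6–8 we assume that $\Phi$ is regular and $0\in\Phi$. By a *mean* we understand a continuous function $m:\mathbb R^2\to\mathbb R$ which is an increasing homeomorphism of $\mathbb R$ in each variable and satisfies

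$$
m(0,0)=0,\qquad m(s+c,t+c)=m(s,t)+c .
$$

**LEMMA 6.** *If $a,b$ are joined, then all the sets $S^\pm_\phi(a,b)$, $\phi\in\Phi$, are equal to one connected set $I(a,b)$. Moreover:*

(a) *If $x\notin I(a,b)$, then $\min[\delta_{ax},\delta_{bx}]$ and $\min[\delta_{xa},\delta_{xb}]$ are unbounded above on $\Phi$.*

(b) *If $x\in I(a,b)$, then $\psi(x)=m_x(\psi(a),\psi(b))$ for all $\psi\in\Phi$, where $m_x(s,t)$ is jointly continuous in $x,s,t$. For $x\ne a,b$ the function $m_x$ is a mean.*

(c) *Every difference is either constant or one-to-one on $I(a,b)$. If $X$ is compact, then $I(a,b)$ is an arc with ends $a,b$.*

**Proof.** Let $\chi\in\Phi$, let $T\subset S^-_\chi(a,b)$ be a connected set containing $a$ and $b$, and let $x\notin T$. For any $r\in\mathbb R$, the sets

$$
N_y=\{\delta_{yx}>\chi(y)+r\},\qquad y\in T,
$$

satisfy the assumptions of Lemma 5. Hence $\min[\delta_{ax},\delta_{bx}]$ is unbounded above, and so $x\notin S^+_\phi(a,b)$ for any $\phi$. Thus

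$$
S^+_\phi(a,b)\subset T\subset S^-_\chi(a,b)\qquad\text{for all }\phi,\chi\in\Phi .
$$

The same argument for $-\Phi$ gives the opposite inclusion. This proves the first assertion and (a).

Consequently, the value of any difference at $x\in I(a,b)$ lies between its values at $a$ and $b$. The pair $(\psi(a),\psi(b))$ ranges over all of $\mathbb R^2$. So $m_x$ is well defined and non-decreasing, it commutes with adding constants, and it is 1-Lipschitz in the maximum norm. It is continuous in $x$ for fixed $s,t$, hence jointly continuous.

Put $\mu_x(t)=m_x(0,t)$. For distinct $x,y\in I(a,b)$ we have

$$
(5)\qquad \delta_{xy}=(\mu_x-\mu_y)\circ\delta_{ba}.
$$

By regularity, the continuous function $\mu_x-\mu_y$ is onto and has no local extremum. It is therefore a homeomorphism of $\mathbb R$. Taking $y=a$ and $y=b$, we see that $m_x$ is a mean for $x\neq a,b$.

By (5), a difference $u$ with $u(a)\ne u(b)$ is one-to-one on $I(a,b)$. It maps $I(a,b)$ onto the interval with ends $u(a),u(b)$. If $u(a)=u(b)$, then $u$ is constant on $I(a,b)$. This gives (c). ■

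When all pairs are joined, we call three distinct points *collinear* if one of them lies in the set $I$ determined by the other two.

**LEMMA 7.** *Suppose that all pairs are joined. Then a member of $\Phi$ can take any prescribed values at three distinct non-collinear points.*

**Proof.** Let the points be $a,b,c$ and the values $w(a),w(b),w(c)$. Let $F_a$ be the set of those $\psi$ for which $\psi-w$ attains its maximum over $\{a,b,c\}$ at $a$. Define $F_b,F_c$ in the same way. These closed sets cover $\Phi$.

By Lemma 6(a) there is $\psi_a$ such that $\psi_a-w$ is strictly largest at $a$, and similarly there are $\psi_b,\psi_c$. There is also $\chi$ such that $\chi-w$ is strictly smallest at $c$. Join $\psi_a$ to $\chi$ by a path in $\{\delta_{ac}>w(a)-w(c)\}$, and $\chi$ to $\psi_b$ by a path in $\{\delta_{bc}>w(b)-w(c)\}$. We obtain a path from $\psi_a$ to $\psi_b$ which avoids $F_c$. In the same way, join $\psi_b$ to $\psi_c$ avoiding $F_a$, and $\psi_c$ to $\psi_a$ avoiding $F_b$.

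The resulting loop lies in one of the simply connected sets $\{\delta_{ab}>r\}$. So it extends to a continuous map of a triangle into $\Phi$. The Knaster–Kuratowski–Mazurkiewicz lemma, applied to the preimages of $F_a,F_b,F_c$, yields $\psi\in F_a\cap F_b\cap F_c$. It remains to add a constant to $\psi$. ■

Next we obtain the Pasch axiom.

**LEMMA 8.** *Suppose that all pairs are joined. Let $a,b,c$ be distinct and non-collinear, let $d\in I(c,b)\setminus\{c,b\}$, and let $p\in I(a,c)\setminus\{a,c\}$. Then $I(a,d)\cap I(p,b)\ne\emptyset$.*

**Proof.** Suppose that the two sets are disjoint. For $x\in I(a,d)$ put

$$
M_x=\{\psi\in\Phi:\psi(x)<\min[\psi(p),\psi(b)]\}.
$$

This set is open, and it is non-empty by Lemma 6(a). We claim that it is path-connected.

Fix $x$ and put $N_y=\{\delta_{yx}>0\}$ for $y\in I(p,b)$. Then

$$
M_x=N_p\cap N_b\subset N_y\subset N_p\cup N_b .
$$

Let $\psi_0,\psi_1\in M_x$. For each $y$, join them by a path $\gamma_y$ in $N_y$. Since $N_y$ is simply connected, the homotopy class of $\gamma_y$ in $N_p\cup N_b$, with ends fixed, does not depend on the choice of the path.

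By Lemma 6(b), $\delta_{yx}(\psi)=m_y(\delta_{px}(\psi),\delta_{bx}(\psi))$ is jointly continuous in $y$ and $\psi$. Hence $\gamma_y$ lies in $N_{y'}$ for all $y'$ near $y$. The homotopy class is thus locally constant on the connected set $I(p,b)$, and $\gamma_p$ is homotopic to $\gamma_b$ in $N_p\cup N_b$.

The Mayer–Vietoris homomorphism $H_1(N_p\cup N_b)\to H_0(M_x)$ sends the class of the cycle $\gamma_p-\gamma_b$ to $[\psi_1]-[\psi_0]$. This class is zero, so $\psi_0$ and $\psi_1$ lie in the same path component of $M_x$. The claim is proved.

Since $M_x\subset M_a\cup M_d$, Lemma 5 gives $\psi$ with

$$
\max[\psi(a),\psi(d)]<\min[\psi(p),\psi(b)].
$$

From $d\in I(c,b)$ we get $\psi(c)\le\psi(d)$. From $p\in I(a,c)$ we get $\psi(c)\ge\psi(p)$. This is a contradiction. ■

The point supplied by Lemma 8 leads to a functional equation. Its reduction to a group law is due to Aczél, Belousov and Hosszú [2], and we include the argument.

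**LEMMA 9.** *If means $m_1,\dots,m_4$ satisfy*

$$
(6)\qquad m_1(s,m_2(r,t))=m_3(m_4(s,r),t)\qquad\text{for all } s,r,t\in\mathbb R,
$$

*then $m_2(r,t)=(1-\lambda)r+\lambda t$ for some $0<\lambda<1$.*

**Proof.** Consider the increasing homeomorphisms

$$
\alpha(s)=m_1(s,0),\quad K(w)=m_1(0,w),\quad L(w)=m_3(w,0),\quad \beta(t)=m_3(0,t),
$$

and $\gamma(r)=K(m_2(r,0))=L(m_4(0,r))$. Define continuous operations on $\mathbb R$ by

$$
\alpha(s)\odot K(w)=m_1(s,w),\qquad L(w)*\beta(t)=m_3(w,t).
$$

Both have $0$ as neutral element. Putting $s=0$, and then $t=0$, in (6), we get

$$
K(m_2(r,t))=\gamma(r)*\beta(t),\qquad L(m_4(s,r))=\alpha(s)\odot\gamma(r).
$$

Thus (6) says that $\xi\odot(\eta*\zeta)=(\xi\odot\eta)*\zeta$ for all real $\xi,\eta,\zeta$. The case $\eta=0$ shows that the two operations coincide. They therefore define a continuous group law on $\mathbb R$.

Every continuous group law on $\mathbb R$ is carried to addition by an increasing homeomorphism [1, Sections 2.2 and 6.2]. Hence there are increasing homeomorphisms $A,B,C$ of $\mathbb R$, vanishing at $0$, such that

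$$
C(m_2(r,t))=A(r)+B(t).
$$

For $c\neq0$ put $A_c(\xi)=A(A^{-1}(\xi)+c)$, and define $B_c,C_c$ in the same way. Since $m_2$ commutes with adding constants,

$$
C_c(\xi+\eta)=A_c(\xi)+B_c(\eta).
$$

This is Pexider's equation, so the three continuous functions are affine with a common slope. The slope is $1$, because $A_c$ has no fixed point. Thus $A(r+c)-A(r)$ does not depend on $r$, and $A$ is linear. The same holds for $B$ and $C$. Hence $m_2$ is linear with positive coefficients, whose sum is $m_2(1,1)=1$. ■

Fix $\phi\in\Phi$ and define a continuous map

$$
(7)\qquad J:X\to\mathbb R^\Phi,\qquad J(x)=\big(\psi(x)-\phi(x)\big)_{\psi\in\Phi}.
$$

For a regular class $J$ is one-to-one, and the functions $\psi-\phi$ become coordinate functionals on $J(X)$.

**PROPOSITION 10.** *Let $\Phi$ be a regular class on a topological space $X$ which admits no continuous injection into $\mathbb R$. If all pairs of distinct points are joined, then $J(X)$ is convex.*

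**Proof.** We may assume that $\phi=0$. Let $b\ne c$.

Suppose first that every other point is collinear with $b,c$. By (5), each $\delta_{xy}$ is then a continuous function of $\delta_{bc}$. This function has no local extremum, so it is strictly monotone. Hence a difference which separates $b$ from $c$ is one-to-one on $X$, contrary to the assumption. So there is a third point $a$ not collinear with $b,c$.

Let $d\in I(c,b)\setminus\{c,b\}$. Choose $p\in I(a,c)\setminus\{a,c\}$, and by Lemma 8 a point $q\in I(a,d)\cap I(p,b)$. For $\psi\in\Phi$ write $s=\psi(a)$, $r=\psi(c)$, $t=\psi(b)$. By Lemma 6(b),

$$
\psi(d)=m_2(r,t),\qquad \psi(p)=m_4(s,r),\qquad \psi(q)=m_1(s,\psi(d))=m_3(\psi(p),t).
$$

Here $m_2,m_4$ are means, and each of $m_1,m_3$ is a mean or a coordinate projection. By Lemma 7, equation (6) holds on all of $\mathbb R^3$.

The set of variables on which the left side of (6) really depends is $\{s\}$, $\{r,t\}$ or $\{s,r,t\}$. For the right side it is $\{t\}$, $\{s,r\}$ or $\{s,r,t\}$. So both sides depend on all three variables, and $m_1,m_3$ are means. Lemma 9 now gives

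$$
J(d)=(1-\lambda(d))J(c)+\lambda(d)J(b).
$$

Put $\lambda(c)=0$ and $\lambda(b)=1$. Then $\lambda$ is the restriction to $I(c,b)$ of any $\psi\in\Phi$ with $\psi(c)=0$ and $\psi(b)=1$. Since $I(c,b)$ is connected, $\lambda$ takes all values in $[0,1]$. ■

We can now prove the main result.

**THEOREM 11.** *Let $X$ be a compact space which is not homeomorphic to a subset of $\mathbb R$, and let $\Phi$ be a regular class on $X$. The following conditions are equivalent.*

(i) *$\Phi$ and $-\Phi$ have the strong globalization property.*

(ii) *There is a homeomorphism of $X$ onto a convex subset of a locally convex space under which all differences of members of $\Phi$ become affine.*

*In particular, if $\Phi=-\Phi$, then* (ii) *is equivalent to the strong globalization property of $\Phi$.*

**Proof.** Assume (i). By Lemma 1(b), applied to $\Phi$ and to $-\Phi$, all pairs are joined. By Proposition 10, $J(X)$ is convex. Since $X$ is compact, $J$ is a homeomorphism onto it.

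Assume (ii). Let $f$ be locally $\Phi$-convex and let $\psi\in\Phi$. On every segment the function $f-\psi$ is locally convex, hence convex. So its local minima are global. The same applies to $-\Phi$. ■

The next statement covers non-compact spaces, in particular subsets of Banach spaces.

**COROLLARY 12.** *Let $\Phi$ be a regular class on a topological space $X$ which admits no continuous injection into $\mathbb R$. Suppose that any two points lie in a compact set $A$ such that $\Phi|_A$ and $-\Phi|_A$ have the strong globalization property. Then $J(X)$ is convex.*

**Proof.** By Lemma 1(b), the sets $S^\pm_\phi(a,b)\cap A$ are connected for $a,b\in A$. So all pairs are joined, and Proposition 10 applies. ■

We pass to the weaker globalization property. Call a point of $X$ *inner* if no non-constant difference has a local extremum at it. In the setting of [14], all interior points of $X$ are inner. The following is a non-linear counterpart of [14, Corollary 6].

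**THEOREM 13.** *Let $X$ and $\Phi$ be as in Theorem 11. Suppose that the inner points are dense in some non-empty open set $W\subset X$. Then $\Phi$ and $-\Phi$ have the globalization property if and only if condition* (ii) *of Theorem 11 holds.*

**Proof.** Sufficiency follows from Theorem 11. For necessity, call $\{g\le\phi\}$ a *cell* if $\phi\in\Phi$ and $g$ is a maximum of finitely many members of $\Phi$. By the proof of Lemma 1(b) and by Proposition 10, it is enough to show that all cells of $\Phi$ and of $-\Phi$ are connected.

Suppose that a cell is the union of disjoint non-empty closed sets $C_1,C_2$. By compactness, for small $\varepsilon>0$ the set $\{g\le\phi+\varepsilon\}$ splits into disjoint closed sets containing $C_1$ and $C_2$, respectively. Formula (2), applied to this splitting, gives an admissible function $f$. It equals $\phi+\varepsilon$ on an open set $O\supset C_1$, and it does not exceed $\phi$ on $C_2$. If $\psi$ is a global subgradient of $f$ at $x\in O$, then

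$$
(8)\qquad u=\psi-\phi\ \text{ is not constant, and }\ u\le u(x)\ \text{ on } O .
$$

So $C_1$ contains no inner point, and by symmetry neither does $C_2$. Thus every cell containing an inner point is connected, and the same is true for $-\Phi$. As in Lemma 1(b), it follows that each inner point is joined to every other point.

Return to the disconnected cell. Take $b\in C_1$ and an inner point $a\in W$. Choose $x\in O\cap I(a,b)$ different from $a$ and $b$, and take $u$ as in (8). The function $u$ is not strictly monotone on the arc $I(a,b)$. By Lemma 6(c), $u(a)=u(x)=u(b)$.

Since $a$ is inner, the open set $W\cap\{u>u(a)\}$ is non-empty. So it contains an inner point $a'$. By Lemma 6, $u>u(b)=u(x)$ on $I(a',b)\setminus\{b\}$. This set meets $O$, which contradicts (8). The argument for $-\Phi$ is the same. ■

The following examples explain the hypotheses. First, the assumption on $-\Phi$ cannot be omitted.

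**EXAMPLE 14.** Let $X=[0,1]^n$ and let $\Phi$ consist of the functions

$$
\sum_{i=1}^n\cosh(x_i-p_i)+c,\qquad p\in\mathbb R^n,\ c\in\mathbb R .
$$

The increment $\delta_{xy}$ is a non-zero linear form in the coordinates $\sinh(\frac12(x_i+y_i)-p_i)$. So $\Phi$ is regular.

Fix $\phi\in\Phi$ with parameter $p$, and put $s_i=\sinh(x_i-p_i)$. In these coordinates $X$ is a box. A member $\psi$ with parameter $p+q$ satisfies

$$
\psi-\phi=\sum_{i=1}^n\Big[(\cosh q_i-1)\sqrt{1+s_i^2}-s_i\sinh q_i\Big]+\text{const},
$$

which is a convex function of $s$. Hence $f-\phi$ is convex in $s$ for every admissible $f$, and $\Phi$ has the strong globalization property.

However, the linear span of the differences contains $e^{x_1}$ and $e^{-x_1}$. Two non-constant affine functions on a convex set cannot have product $1$. So condition (ii) of Theorem 11 fails.

Subsets of the line are a real exception. There we meet the generalized convex functions of Beckenbach [3].

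**EXAMPLE 15.** For $n=1$ in Example 14, the class $-\Phi$ also has the strong globalization property. Indeed, every non-constant difference is strictly monotone. Let $f$ be admissible for $-\Phi$. Between two nearby points, $f$ is bounded above by the member of $-\Phi$ interpolating it at these points. Being also lower semicontinuous, $f$ is continuous.

Suppose that $\phi\in-\Phi$, that $F=f-\phi$ has a local minimum at $a$, and that $F(b)<F(a)$. Among the maximum points of $F$ between $a$ and $b$, take the point $x$ nearest to $b$. Then $x\neq a,b$. If $\psi$ is a local subgradient of $f$ at $x$, then $\psi-\phi$ has a local maximum at $x$, so it is constant. Therefore $F$ is constant near $x$, contrary to the choice of $x$.

Nor can we allow the increments to be bounded.

**EXAMPLE 16.** Let $X=[0,1]^2$ and let $\Phi$ consist of the functions $\log\ell$, where $\ell$ is affine and positive on $X$. All requirements of regularity hold, except that some of the sets $\{\delta_{xy}>r\}$ are empty.

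For fixed $\ell_0$, the map $x\mapsto (x,1)/\ell_0(x)$ carries $X$ onto a convex set on which all quotients $\ell/\ell_0$ are affine. Taking exponentials, we see that both $\Phi$ and $-\Phi$ have the strong globalization property. But a midpoint $z$ of $a$ and $b$ in the sense of Theorem 11(ii) would satisfy $\ell(z)^2=\ell(a)\ell(b)$ for all $\ell$. This forces $a=b$.

Finally, a single inner point is not enough in Theorem 13.

**EXAMPLE 17.** Let $X$ be the union of the three segments joining the centre of an equilateral triangle to its vertices, and let $\Phi$ be the class of affine functions. This class is regular, $\Phi=-\Phi$, and the centre is inner. By [14, Proposition 14], $\Phi$ has the globalization property. Yet $X$ is not homeomorphic to a convex set.

We do not know whether simple connectedness can be weakened to connectedness in the definition of a regular class. We also do not know whether condition (v) of Theorem 4 follows from (i) for every class which is compact modulo constants.

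### References

[1] J. Aczél, *Lectures on Functional Equations and Their Applications*, Academic Press, New York, 1966.

[2] J. Aczél, V. D. Belousov and M. Hosszú, *Generalized associativity and bisymmetry on quasigroups*, Acta Math. Acad. Sci. Hungar. 11 (1960), 127–136.

[3] E. F. Beckenbach, *Generalized convex functions*, Bull. Amer. Math. Soc. 43 (1937), 363–371.

[4] G. Carroll, *When are local incentive constraints sufficient?*, Econometrica 80 (2012), 661–686.

[5] W. A. Coppel, *Foundations of Convex Geometry*, Cambridge Univ. Press, Cambridge, 1998.

[6] N. Kartik and A. Kleiner, *Convex choice*, arXiv:2406.19063.

[7] H. König, *A general minimax theorem based on connectedness*, Arch. Math. 59 (1992), 55–64.

[8] U. Kumar, S. Roy, A. Sen, S. Yadav and H. Zeng, *Local-global equivalence in voting models: a characterization and applications*, Theoret. Econ. 16 (2021), 1195–1220.

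[9] G. Loeper, *On the regularity of solutions of optimal transportation problems*, Acta Math. 202 (2009), 241–283.

[10] G. Loeper and N. S. Trudinger, *On the convexity theory of generating functions*, arXiv:2109.04585.

[11] D. Mishra, A. Pramanik and S. Roy, *Local incentive compatibility with transfers*, Games Econom. Behav. 100 (2016), 149–165.

[12] D. Nguyen, *Families of costs with zero and nonnegative MTW tensor in optimal transport and the c-divergences*, arXiv:2401.00953.

[13] S. Rolewicz, *On a globalization property*, Applicationes Math. 22 (1993), 69–73.

[14] S. Rolewicz, *On subdifferentials on non-convex sets*, Dissertationes Math. 340 (1995), 301–308.

[15] N. S. Trudinger and X.-J. Wang, *On strict convexity and continuous differentiability of potential functions in optimal transportation*, Arch. Ration. Mech. Anal. 192 (2009), 403–418.
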